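# Sharp Rates for the Adaptive Dual Parametrization Algorithm with Delayed Deletion in Strictly Convex Quadratic Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive dual parametrization algorithm of Liu and Teo solves a strictly convex quadratic semi-infinite program by adding all violated points of a grid and deleting all inactive points. Their theorem gives convergence but no rate. We study the algorithms in which each added point is kept for at least $L$ iterations; $L=1$ is the original method. Under the Slater condition, the objective error after $T$ iterations is $O(K^2/(\min\{L,T\}^2T))$ plus a grid term, where $K$ is a weighted norm of an optimal multiplier. The constant is absolute, and no nondegeneracy is assumed. When there is no grid error, the worst case over all dimensions is asymptotic to $K^2\tan^2(\pi/(2L+2))/(2T)$ for fixed $L$, and to $\pi^2K^2/(8T^3)$ if nothing is deleted. On any single problem with a Slater point and grid error $o(1/T)$, even the original method has error $o(1/T)$. For fixed finite $L$, this exponent cannot be improved in general.

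**Key words:** Semi-infinite programming; Dual parametrization; Exchange method; Constraint deletion; Rate of convergence

## 1. Introduction

This paper concerns the semi-infinite programming (SIP) problem

PROBLEM (P).

$$\min\ f(x)=\tfrac12x^TQx+p^Tx\quad\text{subject to}\quad A(y)x-b(y)\le0\quad\text{for }y\in Y. \tag{1}$$

Here $Q\in R^{n\times n}$ is symmetric positive definite, $Y\subset R^s$ is compact, and $A:Y\to R^{m\times n}$ and $b:Y\to R^m$ are continuous. We assume throughout that (P) is feasible. Its solution is denoted by $x^*$ and its value by $f^*$.

Dual parametrization [6] restricts the dual of (P) to measures with finite support. Liu and Teo [8] choose the support adaptively. Each iteration scans a finite grid, adds every violated point, solves a quadratic program, and deletes the inactive points. Their Theorem 3.1 shows that, for continuously differentiable data with a Slater point, the iterates converge to $x^*$ when the mesh tends to zero. A convergent variant with subproblems of limited size appears in [9].

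Rates for methods that delete constraints go back to Topkis [12]. The best dimension-free estimate that we know of for such exchange methods is due to Oustry and Cerulli [10, Theorem 5]. With exact separation, it bounds the objective error after $T$ iterations by $2R^2\tau^2/(\mu(T+2))$. Here $R$ bounds the constraint gradients, $\tau$ is the mass of an optimal multiplier, and $\mu$ is the modulus of strong convexity. Their method adds one constraint at a time. It allows delayed deletion, but the bound does not improve with the delay. Eventual linear convergence of related methods is known under nondegeneracy assumptions [3, 4]. For finitely many constraints, an argument of Clarkson [2] shows that adding all violated constraints and deleting none ends within $n+1$ rounds.

We keep each added point for at least $L$ iterations and determine the effect on the rate. Assume the Slater condition, and let $K\le R\tau/\sqrt\mu$ be the weighted multiplier norm defined in Section 2. Apart from a grid term, the error is
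$$O\big(K^2/(\min\{L,T\}^2\,T)\big).$$
Thus a delay $L$ gains a factor of order $L^2$, and the dimension-free rate improves from $T^{-1}$ to $T^{-3}$ when nothing is deleted. In the absence of grid error we find the exact asymptotic worst case over all dimensions, for each fixed $L$ and for $L=\infty$. For the unmodified algorithm of [8] it is $K^2/(2T)$. On a single problem with grid error $o(1/T)$, that algorithm has error $o(1/T)$.

These bounds count iterations, and a subproblem may contain many grid points. We therefore also give a randomized variant with at most $n(L+1)$ constraints per subproblem. For $L$ and $T$ above a logarithmic threshold, it attains the same order with high probability, up to logarithmic factors.

Rates faster than $1/T$ are known for methods of a different design. The working set method of [7] achieves prescribed progress by maintaining a feasible point and including nearby satisfied constraints. The accelerated method of [1] minimizes a maximum of convex Lipschitz functions in about $\varepsilon^{-2/3}$ passes when there are many functions. This exponent corresponds to $T^{-3}$ under strong convexity. An $o(1/T)$ estimate for Frank–Wolfe methods is proved in [11], assuming unique linear minimizers and a nonzero gradient at the solution.

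Section 2 collects the duality facts. Section 3 gives the algorithms and the upper bounds, and Section 4 gives the matching examples.

## 2. Dual parametrization

We use the norms $\|x\|=(x^TQx)^{1/2}$ and $\|a\|_*=(a^TQ^{-1}a)^{1/2}$. Let $Z=Y\times\{1,\dots,m\}$. For $z=(y,l)\in Z$, write the $l$th component of $A(y)x-b(y)$ as $g_z(x)=a_z^Tx-b_z$. The following assumption is used only where it is named.

ASSUMPTION 1 (Slater condition). Some $x_S$ satisfies $g_z(x_S)<0$ for all $z\in Z$.

A *multiplier* is a nonnegative family $\lambda=(\lambda_z)_{z\in Z}$ with finite support. Put
$$|\lambda|=\sum_z\lambda_z,\qquad K(\lambda)=\sum_z\lambda_z\|a_z\|_*,$$
$$\theta(\lambda)=\min_x\Big\{f(x)+\sum_z\lambda_zg_z(x)\Big\}=-\frac12\Big\|p+\sum_z\lambda_za_z\Big\|_*^2-\sum_z\lambda_zb_z. \tag{2}$$
Up to sign, the parametrized dual of [8] is the maximization of $\theta$ over multipliers with a prescribed number of support points. By definition,
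$$\theta(\lambda)-f(x)\le\sum_z\lambda_zg_z(x)\quad\text{for all }x\in R^n. \tag{3}$$
In particular $\theta(\lambda)\le f^*$. We call $\lambda$ *optimal* if equality holds. The next two lemmas are standard; compare [8, Theorem 2.1].

LEMMA 2.1. *Let $\hat x$ minimize $f$ subject to finitely many of the constraints $g_z\le0$. There is a multiplier $\lambda$, supported on at most $n$ of these constraints, all active at $\hat x$, such that*
$$f(x)-f(\hat x)=-\sum_z\lambda_zg_z(x)+\tfrac12\|x-\hat x\|^2\quad\text{for all }x. \tag{4}$$
*In particular, $\theta(\lambda)=f(\hat x)$.*

*Proof.* The KKT theorem for linear constraints and Carathéodory's theorem give $\nabla f(\hat x)=-\sum\lambda_za_z$ with at most $n$ terms, all active. Expand $f$ about $\hat x$. □

LEMMA 2.2. *We have $\sup_\lambda\theta(\lambda)=f^*$. Under Assumption 1, every sequence of multipliers $\lambda^i$ with at most $n$ nonzero entries and $\theta(\lambda^i)\to f^*$ has a subsequence whose entries and support points converge. The limit defines an optimal multiplier. In particular, an optimal multiplier with at most $n$ nonzero entries exists.*

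*Proof.* Take increasing finite subsets of $Z$ with dense union. The corresponding minimizers lie in the compact set $\{f\le f^*\}$, and their cluster points are feasible. Their values therefore tend to $f^*$, and Lemma 2.1 gives multipliers with at most $n$ nonzero entries and $\theta\to f^*$.

Under Assumption 1, inequality (3) at $x_S$ bounds $|\lambda^i|$. The remaining claims follow from the compactness of $Z$ and the continuity of (2). □

## 3. Algorithm

The exact constants will come from comparing an iterate with an average of its neighbours. For integers $M\ge1$, let
$$C_M=\Big(\frac{M+1}{2}\tan\frac{\pi}{2M+2}\Big)^2 .$$
These numbers decrease from $C_1=1$ to $\pi^2/16$. We shall use the elementary identities
$$\frac{\sin^2dt}{\sin t}=\sum_{j=1,3,\dots,2d-1}\sin jt,\qquad
\sum_{l=1}^{r-1}\sin\frac{jl\pi}{r}=\begin{cases}\cot\frac{j\pi}{2r},&j\text{ odd},\\[2pt]0,&j\text{ even}.\end{cases} \tag{5}$$
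The polynomial $H$ in the next proof is of a classical type. It is obtained by double interpolation of a square wave, as in Vaaler [13].

LEMMA 3.1. *For each $M\ge1$ there are $w_1,\dots,w_M\ge0$ with sum $1$ such that, for all $x_0,\dots,x_N\in R^n$, the averages $\bar x_i=\frac12\sum_{d=1}^Mw_d(x_{i-d}+x_{i+d})$ satisfy*
$$\sum_{i=M}^{N-M}\|x_i-\bar x_i\|^2\le C_M\sum_{i=0}^{N-1}\|x_{i+1}-x_i\|^2 .$$

*Proof.* Let $r=M+1$ and $t_l=l\pi/r$ for $1\le l\le r-1$. With $j$ running over $1,3,\dots,2r-1$, define
$$c_j=\cot\frac{j\pi}{2r},\qquad e_j=\frac{(2r-j)c_j+c_1}{r^2},\qquad H(t)=\sum_je_j\sin jt .$$
We have $(2r-j)c_j=-(2r/\pi)\,u\cot u$ with $u=\pi-j\pi/(2r)$. Since $u\cot u$ decreases on $(0,\pi)$, the $e_j$ decrease in $j$. Moreover $e_1=2c_1/r=C_M^{-1/2}$ and $e_{2r-1}=0$. Hence the numbers $w_d=(e_{2d-1}-e_{2d+1})/e_1$ are nonnegative with sum $1$, and (5) gives
$$H(t)=e_1\sum_{d=1}^Mw_d\frac{\sin^2dt}{\sin t}\ge0\quad\text{for }0<t<\pi. \tag{6}$$

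We next show that $H\le1$ on $[0,\pi]$. Sum the orthogonality relation $\sum_{k=0}^{2r-1}\sin kt_l\sin kt_{l'}=r\delta_{ll'}$ over $l'$. By (5), this gives $\sum_jc_j\sin jt_l=r$. Also
$$r^2H(t)=\sum_j(2r-j)c_j\sin jt+c_1\frac{\sin^2rt}{\sin t},$$
and the last term has a double zero at each $t_l$. The substitution $j\mapsto2r-j$ preserves $c_j\sin jt_l$ and reverses the sign of $j(2r-j)c_j\cos jt_l$. Therefore $H(t_l)=1$ and $H'(t_l)=0$.

By Rolle's theorem, $H'$ has $r-2$ further zeros between the nodes. It is a polynomial in $\cos t$ of degree at most $2r-3$, and $H'(0)>0$. So these $2r-3$ zeros are simple and there are no others in $(0,\pi)$. The local maxima of $H$ are thus exactly the nodes, and $H\le1$.

Extend $(x_i)$ to all integers by repeating its first and last terms. The sequences $R_i=x_i-\bar x_i$ and $v_i=x_{i+1}-x_i$ have finite support, and $R_{i+1}-R_i=v_i-\bar v_i$. Their Fourier transforms at frequency $2t$ therefore satisfy
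$$2\sin t\,\|\hat R\|=2\sum_dw_d\sin^2(dt)\,\|\hat v\|\quad\text{for }0<t<\pi.$$
By (6), $\|\hat R\|\le\|\hat v\|/e_1$. Parseval's identity completes the proof. □

Let $Y_1,Y_2,\dots$ be nonempty finite subsets of $Y$, with meshes $h_i=\max_{y\in Y}\operatorname{dist}(y,Y_i)$. Fix a delay $L\in\{1,2,\dots\}\cup\{\infty\}$.

ALGORITHM I($L$)

1. Choose any $x^0$. Set $E^0=\emptyset$ and $i=1$.
2. Let $U^{i-1}=\{y\in Y_i:\max_lg_{(y,l)}(x^{i-1})\ge0\}$ and
$$V^i=E^{i-1}\cup\bigcup_{\max\{0,\,i-L\}\le j<i}U^j .$$
3. Find $x^i$ minimizing $f$ subject to $A(y)x\le b(y)$ for $y\in V^i$, for instance by solving the dual problem with support in $V^i$.
4. Let $E^i=\{y\in V^i:\max_lg_{(y,l)}(x^i)=0\}$. Increase $i$ by one and return to Step 2.

Algorithm I(1) generates the sequence of [8, Algorithm I], where for $m>1$ we call a point violated or active when one of its components is. Algorithm I($\infty$) deletes nothing.

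Write $\Delta_i=f^*-f(x^i)$. Both $x^{i+1}$ and $x^*$ satisfy the constraints indexed by $E^i$. Hence (4) gives, for $i\ge1$,
$$\|x^{i+1}-x^i\|^2\le2(\Delta_i-\Delta_{i+1}),\qquad\|x^i-x^*\|^2\le2\Delta_i. \tag{7}$$
Every bound on $\Delta_i$ is thus also a bound on the distance to the solution. The grid error is measured by
$$\omega(h)=\max\{|g_{(y,l)}(x)-g_{(y',l)}(x)|:\ f(x)\le f^*,\ y,y'\in Y,\ |y-y'|\le h,\ 1\le l\le m\}.$$
We have $\omega(h)\to\omega(0)=0$ as $h\to0$, and $\omega(h)=O(h)$ for Lipschitz data.

THEOREM 3.1. *Let $q,T\ge1$ be integers. Let $\lambda$ be a multiplier such that, for every $(y,l)$ in its support, $y$ lies within distance $h$ of each of $Y_{q+1},\dots,Y_{q+T}$. Put $K=K(\lambda)$ and $\nu=\lceil T/(L+1)\rceil$, with $\nu=1$ if $L=\infty$. For Algorithm I($L$), let*
$$D=\theta(\lambda)-|\lambda|\,\omega(h)-f(x^{q+T}).$$

*(a) We have $D\le2\nu^2K^2/T^3$.*

*(b) For all integers $1\le M\le L$ and $B\ge1$ with $2MB<T$,*
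$$D\le\Big(C_M+\frac{1+\ln B}{B}\Big)\frac{2\nu^2K^2}{(T-2MB)^3}.$$

*(c) If $\lambda$ has at most $\min\{L,T\}$ nonzero entries, then $D\le0$.*

Part (c) is Clarkson's counting argument [2], adapted to changing grids. Parts (a) and (b) combine a weighted form of that argument with the usual estimate of the gain in one step [10, 12]. Each step is charged only for the part of $\lambda$ that is currently violated, and these parts are disjoint for nearby steps.

*Proof.* For $0\le i\le T$, write $x_i=x^{q+i}$ and $D_i=\theta(\lambda)-|\lambda|\omega(h)-f(x_i)$. We may assume $D=D_T>0$. By (7), $D_0\ge\dots\ge D_T>0$. Define
$$S_i=\{z:\lambda_z>0,\ g_z(x_i)>\omega(h)\},\qquad K_i=\sum_{z\in S_i}\lambda_z\|a_z\|_* .$$

Let $z=(y,l)\in S_i$ and $i<k\le\min\{i+L,T\}$. Choose $y'\in Y_{q+i+1}$ within distance $h$ of $y$. Then $g_{(y',l)}(x_i)>0$, so $y'\in U^{q+i}\subset V^{q+k}$. Hence $g_{(y',l)}(x_k)\le0$ and $z\notin S_k$. This proves
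$$S_i\cap S_k=\emptyset\quad\text{for }0<|i-k|\le L. \tag{8}$$
Each $z$ therefore belongs to at most $\nu$ of the sets $S_0,\dots,S_{T-1}$, and
$$\sum_{i=0}^{T-1}K_i\le\nu K. \tag{9}$$
By (3),
$$0<D_i\le\sum_{z\in S_i}\lambda_z\big(g_z(x_i)-\omega(h)\big). \tag{10}$$
Thus $S_0,\dots,S_{\min\{L,T\}}$ are nonempty and pairwise disjoint, which proves (c).

Let $\bar x$ be a convex combination of points $x_k$ with $0<|k-i|\le L$. By (8), $g_z(\bar x)\le\omega(h)$ for all $z\in S_i$. So (10) gives
$$D_i\le K_i\|x_i-\bar x\|. \tag{11}$$
In particular $K_i>0$. Taking $\bar x=x_{i+1}$ and using (7), we get $D_i^2\le2K_i^2(D_i-D_{i+1})$, and hence
$$\frac1{D_{i+1}}-\frac1{D_i}\ge\frac1{2K_i^2}. \tag{12}$$
For any nonempty index set $I$, Jensen's inequality gives
$$\sum_{i\in I}K_i^{-2}\ge|I|^3\Big(\sum_{i\in I}K_i\Big)^{-2}. \tag{13}$$
Summing (12) and applying (13) and (9) proves (a).

For (b), partition $\{0,\dots,T-1\}$ into the integer intervals
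$$J_j=\{i:\ j-1<BD/D_i\le j\},\qquad j=1,\dots,B.$$
Put $N_j=|J_j|$ and $\sigma_j=\sum_{i\in J_j}K_i$. If $N_1>1$, summing (12) over consecutive pairs in $J_1$ gives
$$\frac{(N_1-1)^3}{2\sigma_1^2}\le\frac1{BD}.$$
If $j\ge2$ and $N_j>2M$, apply Lemma 3.1 to $(x_i)_{i\in J_j}$, and use (11) with $\bar x=\bar x_i$ at the $N_j-2M$ inner indices. Since $BD/j\le D_i<BD/(j-1)$ on $J_j$, inequalities (13) and (7) give
$$\Big(\frac{BD}{j}\Big)^2\frac{(N_j-2M)^3}{\sigma_j^2}\le2C_M\Big(\frac{BD}{j-1}-\frac{BD}{j}\Big).$$
Set $\kappa_1=1$ and $\kappa_j=C_M\,j/(j-1)$ for $j\ge2$. In all cases we have obtained
$$N_j-2M\le\Big(\frac{2\kappa_j\sigma_j^2}{BD}\Big)^{1/3}.$$
Sum over $j$ and use Hölder's inequality and (9):
$$(T-2MB)^3\le\frac{2\nu^2K^2}{BD}\sum_{j=1}^B\kappa_j .$$
Since $C_M\le1$, the last sum is at most $BC_M+1+\ln B$. This proves (b). □

The next result contains the convergence statement of [8, Theorem 3.1].

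THEOREM 3.2. *Suppose $h_i\to0$, and let $\eta_i=\sup_{j>i}\omega(h_j)$. For every $L$, Algorithm I($L$) satisfies $x^i\to x^*$. Suppose also that Assumption 1 holds, and let $\lambda^*$ be an optimal multiplier with at most $n$ nonzero entries.*

*(a) For all $T\ge1$,*
$$\tfrac12\|x^{2T}-x^*\|^2\le\Delta_{2T}\le\frac{8K(\lambda^*)^2}{\min\{L,T\}^2\,T}+|\lambda^*|\,\eta_T .$$

*(b) If $L\ge n$, then $\Delta_{i+n}\le|\lambda^*|\eta_i$ for all $i\ge1$.*

*(c) If $\eta_i=o(1/i)$, then $\Delta_i=o(1/i)$ and $\|x^i-x^*\|=o(i^{-1/2})$. This holds for every $L$, including $L=1$.*

*Proof.* Apply Theorem 3.1(a) with $q=T$, noting that $\nu\le2T/\min\{L,T\}$. For every multiplier $\lambda$ it gives $\lim f(x^i)\ge\theta(\lambda)$. Convergence follows from Lemma 2.2 and (7). The choice $\lambda=\lambda^*$ gives (a). Part (b) is Theorem 3.1(c) with $q=i$ and $T=n$.

For (c), part (a) gives $\Delta_i=O(1/i)$. Suppose that $\Delta_T\ge c/T$ for some $c>0$ and infinitely many $T$. For each such $T$, choose $i$ with $\lfloor T/2\rfloor\le i<T$ minimizing $\Delta_i-\Delta_{i+1}$. This produces an infinite set of indices along which
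$$\liminf i\Delta_i>0,\qquad\Delta_i-\Delta_{i+1}=O(i^{-2}). \tag{14}$$
Along this set, $v_i=i(x^{i+1}-x^i)$ is bounded by (7).

Let $\lambda^i$ be the multiplier of Lemma 2.1 for $x^i$. Its constraints vanish at $x^i$ and are nonpositive at $x^{i+1}$. Hence (4) gives
$$\sum_z\lambda^i_z|a_z^Tv_i|\le i(\Delta_i-\Delta_{i+1})\to0 .$$
By Lemma 2.2, we may pass to a subsequence on which $v_i\to v$ and $\lambda^i$ converges to an optimal multiplier $\bar\lambda$. Then $\sum_z\bar\lambda_z|a_z^Tv|=0$.

As in the proof of (8), every $z\in Z$ satisfies $g_z(x^i)\le\eta_i$ or $g_z(x^{i+1})\le\eta_i$. In either case $g_z(x^i)\le\eta_i+|a_z^Tv_i|/i$. Applying (3) to $\bar\lambda$, we obtain
$$i\Delta_i\le|\bar\lambda|\,i\eta_i+\sum_z\bar\lambda_z|a_z^Tv_i|\to0 .$$
This contradicts (14). □

The sets $V^i$ may be large. To bound the size of the subproblems, we replace stored points by Clarkson's reweighted sampling [2]. Fix a finite $L$ and one grid of mesh $h$, carrying $N$ scalar constraints. Group the iterations into consecutive *epochs* of length $L$.

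ALGORITHM II($L$)

1. Set $F^0=\emptyset$ and $i=1$.
2. If iteration $i$ begins an epoch, give each grid constraint weight $1$.
3. Draw $nL$ grid constraints independently, with probabilities proportional to the weights. Let $x^i$ minimize $f$ subject to these constraints and those in $F^{i-1}$.
4. Let $F^i$ be the support of a multiplier as in Lemma 2.1. Double the weight of every grid constraint with $g_z(x^i)>0$. Increase $i$ by one and return to Step 2.

Each subproblem has at most $n(L+1)$ constraints.

THEOREM 3.3. *Let $0<\delta<1$ and $\ell=\lceil\log_2(eNT/\delta)\rceil$, and suppose $L>\ell$ and $T>2\ell$. With probability at least $1-\delta$, Algorithm II($L$) satisfies, for every multiplier $\lambda$,*
$$\theta(\lambda)-f(x^T)\le\frac{8\ell^4\lceil T/L\rceil^2K(\lambda)^2}{(T-2\ell)^3}+|\lambda|\,\omega(h).$$

*Proof.* We first recall the sampling argument of [2, 5]. Condition on the past and make $nL+1$ draws instead of $nL$. By Lemma 2.1, the resulting solution is determined by at most $n$ constraints. So at most $n$ draws are violated by the solution obtained when that draw is omitted. By symmetry, the expected fraction of the weight violated by $x^i$ is at most $n/(nL+1)\le1/L$.

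The expected total weight at the end of an epoch is therefore at most $N(1+1/L)^L\le eN$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the total weight stays at most $eNT/\delta$ up to time $T$. On this event each grid constraint is violated at most $\ell$ times per epoch. Since $L>\ell$, it is never violated $2\ell+1$ times in a row.

Define $D_i,S_i,K_i$ as in Theorem 3.1, now for the points $x^1,\dots,x^T$, and assume $D_T>0$. Assign to each $z=(y,l)$ a fixed grid constraint $z'=(y',l)$ with $|y-y'|\le h$. If $z\in S_i$, then $z'$ is violated at $x^i$. Hence $\sum_iK_i\le\ell\lceil T/L\rceil K(\lambda)$.

Moreover, if $z\in S_i$ and $i\le T-2\ell$, then $g_z(x^k)\le\omega(h)$ for some $k$ with $i<k\le i+2\ell$. Inequality (7) still holds, because $F^i$ is retained. Thus (10) and the Cauchy–Schwarz inequality give
$$D_i^2\le K_i^2\max_{i<k\le i+2\ell}\|x^k-x^i\|^2\le4\ell K_i^2(D_i-D_{i+2\ell}).$$
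So $1/D_{i+2\ell}-1/D_i\ge1/(4\ell K_i^2)$. The left sides, summed over $1\le i\le T-2\ell$, total at most $2\ell/D_T$. Now apply (13). □

## 4. Worst-case examples

We construct problems on which Algorithm I($L$) follows a prescribed sequence. Let $L$ be finite, $r=L+1$ and $n=2r$. Write $x=(\alpha,\beta)\in R^r\times R^r$ and $x_{[c]}=(\alpha_c,\beta_c)$, where $c$ runs over the residues modulo $r$. Let
$$f(x)=\tfrac12x^TQx-\sum_c\beta_c .$$
Take $0<\gamma<1$ and a finite or infinite sequence $u_0>u_1>\dots>0$. Define $\xi^k\in R^n$ by
$$\xi^k_{[c]}=(u_k^\gamma,u_k)\ \text{ if }c\equiv k,\qquad\xi^k_{[c]}=0\ \text{ otherwise}.$$
The point $\xi^i$ minimizes $f$ on the half-space $\{\Phi_i\le0\}$, where
$$\Phi_i(x)=-\nabla f(\xi^i)^T(x-\xi^i)=\sum_c\varphi_{i,c}(x_{[c]})-\rho_i .$$
Here the $\varphi_{i,c}$ are linear forms on $R^2$, and $\rho_i=u_i-\|\xi^i\|^2$.

For $i\ge1$, let $\chi_i$ be the affine function that agrees with $u^\gamma$ at $u_{i-1}$ and $u_i$, and let $\chi_i'$ be its slope. Strict concavity gives $\chi_i(0)>0$. Put
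$$\mu_i(t_1,t_2)=\frac{t_1-\chi_i't_2}{\chi_i(0)},\qquad\varepsilon_{ik}=1-\mu_i(u_k^\gamma,u_k)=\frac{\chi_i(u_k)-u_k^\gamma}{\chi_i(0)} .$$
Then $\varepsilon_{ik}\ge0$, with equality exactly when $k\in\{i-1,i\}$. We also set $\varepsilon_{0k}=0$. The constraints are
$$g_{i,c}(x)=\varphi_{i,c}(x_{[c]})-\rho_i\Big[\mu_i(x_{[c]})+\frac1r\Big(1-\sum_{c'}\mu_i(x_{[c']})\Big)\Big]\le0\quad(i\ge1),$$
$$g_{\infty,c}(x)=\frac1{1-\gamma}\Big(\beta_c-\frac\gamma r\sum_{c'}\beta_{c'}\Big)\le0 .$$
Let $Y\subset R^{n+1}$ be the set of their coefficient vectors. Then $m=1$, and $A(y)$ and $b(y)$ are linear in $y$. The set $Y$ will be compact in both examples.

LEMMA 4.1. *Suppose that, for all indices in the range of the sequence,*
$$\rho_i>0\qquad\text{and}\qquad\Phi_i(\xi^k)+\rho_i\varepsilon_{ik}\le0\quad\text{whenever }0\le i<k\le i+L. \tag{15}$$
*Then $x^*=0$, $f^*=0$, and the multiplier $\lambda^*$ with entry $1$ on each $g_{\infty,c}$ is optimal. If $x^0=\xi^0$ and each $Y_i$ contains the constraints $g_{i,c}$ for all $c$, then Algorithm I($L$) generates $x^i=\xi^i$.*

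*Proof.* We have $g_{i,c}(0)=-\rho_i/r<0$ and $g_{\infty,c}(0)=0$. Also $f+\sum_cg_{\infty,c}=\frac12x^TQx$, so $\theta(\lambda^*)=0=f(0)$. This proves the first assertion.

Direct substitution gives $\sum_cg_{i,c}=\Phi_i$ and
$$g_{i,c}(\xi^k)=\begin{cases}\Phi_i(\xi^k)+(1-1/r)\rho_i\varepsilon_{ik},&k\equiv c,\\ -\rho_i\varepsilon_{ik}/r,&k\not\equiv c.\end{cases} \tag{16}$$

We claim that no constraint is nonnegative at $\xi^j$ and positive at $\xi^k$ with $j<k\le j+L$. The constraint $g_{\infty,c}$ is negative at $\xi^j$ unless $j\equiv c$, so the claim holds for it. Suppose that it fails for $g_{i,c}$. By (16), $k\equiv c$. Then $j\not\equiv c$, so $\varepsilon_{ij}=0$ and $j\in\{i-1,i\}$. Hence $i\le k\le i+L$. But $g_{i,c}(\xi^i)=0$, and for $i<k\le i+L$ we have $g_{i,c}(\xi^k)\le0$ by (15). This contradiction proves the claim.

Assume inductively that $x^j=\xi^j$ for $j<i$. Every constraint in $V^i$ is nonnegative at some $\xi^j$ with $i-L\le j<i$. By the claim, $\xi^i$ is feasible for the $i$th subproblem.

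Next, (15) gives
$$\Phi_i(\xi^{i-1})=\|\xi^i-\xi^{i-1}\|^2-\Phi_{i-1}(\xi^i)\ge0 .$$
By (16), every $g_{i,c}$ is nonnegative at $\xi^{i-1}$ and so belongs to $V^i$. Their sum is $\Phi_i$, so the feasible set of the subproblem lies in $\{\Phi_i\le0\}$. Therefore $x^i=\xi^i$. □

EXAMPLE 1. Let $T$ be large and $1\le L\le T$. All asymptotic statements in this example are uniform in $L$. Let $G$ be the $r\times r$ circulant matrix
$$G_{cc'}=\frac1r\Big(T^{1/3}+\sum_{l=1}^{r-1}\frac{\cos(2\pi l(c-c')/r)}{\sin(\pi l/r)}\Big).$$
It is symmetric, with the positive eigenvalues $T^{1/3}$ and $1/\sin(\pi l/r)$ for $1\le l<r$. Put $\psi=\frac2r\cot\frac\pi{2r}\in[1,4/\pi]$. By (5), for $1\le j\le L$,
$$G_{00}-G_{0j}=\frac2r\sum_{l=1}^{r-1}\frac{\sin^2(\pi lj/r)}{\sin(\pi l/r)}=\frac2r\sum_{d=1}^j\cot\frac{(2d-1)\pi}{2r}\le j\psi. \tag{17}$$
Since $\sin(\pi l/r)\ge2\min\{l,r-l\}/r$, we have $G_{00}\le T^{1/3}+1+\ln r$. Hence $\delta=T^{-2/3}G_{00}$ tends to $0$, and we may assume $\delta<1/2$. Define
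$$Q=\begin{pmatrix}\kappa I&0\\0&G\end{pmatrix},\qquad\frac1{u_k}=T^{2/3}+\frac{k\psi}{1-2\delta}\quad(0\le k\le T),$$
where $\kappa>0$.

Keep $T$ fixed and let $\kappa,\gamma\to0$. Then $\varepsilon_{ik}\to0$, and $\rho_i\to u_i(1-u_iG_{00})\ge(1-\delta)u_i>0$. For $i<k\le i+L$, the value $\Phi_i(\xi^k)$ tends to
$$u_iu_k(G_{00}-G_{0,k-i})-(u_i-u_k)(1-u_iG_{00}).$$
By (17), this is at most
$$u_iu_k(k-i)\psi\Big(1-\frac{1-\delta}{1-2\delta}\Big)<0 .$$
So (15) holds for small $\kappa$ and $\gamma$. The set $Y$ is finite, and $\alpha=0$, $\beta=-(t,\dots,t)$ is a Slater point for small $t>0$. Take $Y_i=Y$.

In the same limit, (5) gives
$$K(\lambda^*)^2\to r^2(G^{-1})_{00}=r\Big(T^{-1/3}+\cot\frac\pi{2r}\Big),$$
while
$$\Delta_T=-f(\xi^T)\to u_T\big(1-\tfrac12u_TG_{00}\big)=\frac{1-o(1)}{T\psi}.$$
Choosing $\kappa$ and $\gamma$ small enough for each $T$ and $L$, we obtain
$$\frac{\Delta_T}{K(\lambda^*)^2}\ge\frac{1-o(1)}{2T}\tan^2\frac{\pi}{2L+2}\qquad(T\to\infty). \tag{18}$$

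To state the worst case without grid error, let $W_L(T)$ be the supremum of $\Delta_T/K(\lambda^*)^2$ for Algorithm I($L$) with $Y_i=Y$. The supremum is taken over all dimensions, all problems (P) with finite $Y$ satisfying Assumption 1, all starting points, and all optimal multipliers with $K(\lambda^*)>0$.

THEOREM 4.1. *For every fixed finite $L$,*
$$\lim_{T\to\infty}T\,W_L(T)=\frac12\tan^2\frac{\pi}{2L+2},$$
*and the limit is the same if only problems of dimension $2L+2$ are admitted. Without deletion,*
$$\lim_{T\to\infty}T^3\,W_\infty(T)=\frac{\pi^2}{8}.$$
*There are absolute constants $c,C,T_0>0$ such that $c\le\min\{L,T\}^2\,T\,W_L(T)\le C$ for all $L$ and all $T\ge T_0$.*

*Proof.* For $L\le T$, the lower bounds follow from (18). For $L>T$, the first $T$ iterations coincide with those for delay $T$, so (18) applies with $L=T$.

For the upper bounds, use Theorem 3.1 with $\lambda=\lambda^*$, $h=0$, $q=1$, and $T-1$ in place of $T$. Part (a) gives the uniform estimate. For fixed $L$, use part (b) with $M=L$ and $B=\lfloor\sqrt T\rfloor$, and note that
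$$\frac{2C_L}{(L+1)^2}=\frac12\tan^2\frac{\pi}{2L+2}.$$
For $L=\infty$, use part (b) with $M=B=\lfloor T^{1/3}\rfloor$, and note that $2C_M\to\pi^2/8$. □

The problem in Example 1 depends on $T$. By Theorem 3.2(c), this cannot be avoided for fixed $L$. The next example shows that a single problem can be almost as slow.

EXAMPLE 2. Fix a finite $L$ and $\sigma>1$. Choose $\gamma<1$ with $2\gamma\sigma>\sigma+1$. Let $Q=I$ and $u_k=(k+k_0)^{-\sigma}$ for all $k\ge0$. Write $t=i+k_0$. As $t\to\infty$,
$$\|\xi^i\|^2\le2t^{-2\gamma\sigma}=o(t^{-\sigma-1}),\qquad\rho_i\sim u_i,\qquad\chi_i'\sim\gamma u_i^{\gamma-1},\qquad\chi_i(0)\sim(1-\gamma)u_i^\gamma. \tag{19}$$
Let $i<k\le i+L$. For $i\ge1$, the error formula for linear interpolation gives
$$\chi_i(u_k)-u_k^\gamma\le u_k^{\gamma-2}(u_i-u_k)(u_{i-1}-u_k),$$
so $\varepsilon_{ik}=O(t^{-2})$. The vectors $\xi^i$ and $\xi^k$ are orthogonal. Hence
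$$\Phi_i(\xi^k)+\rho_i\varepsilon_{ik}=u_k-u_i+\|\xi^i\|^2+\rho_i\varepsilon_{ik}\le-\sigma(t+1)^{-\sigma-1}+o(t^{-\sigma-1}).$$
Thus (15) holds once $k_0$ is large.

By (19), $\varphi_{i,c}(x_{[c]})\to\beta_c$ and $\rho_i\mu_i(x_{[c]})\to-\gamma\beta_c/(1-\gamma)$ as $i\to\infty$. So $g_{i,c}\to g_{\infty,c}$, and $Y$ is compact. At $\alpha=0$, $\beta=-(1,\dots,1)$ we have $g_{\infty,c}=-1$ and $g_{i,c}\le-(1-u_i)<0$. Therefore Assumption 1 holds.

Let $Y_i$ consist of the $g_{j,c}$ with $j\le N_i$ or $j=\infty$, where $N_i\ge i$. By taking $N_i$ large we can make $h_i$ tend to zero as fast as we please. For all these grids, Lemma 4.1 gives
$$\Delta_i=u_i-\tfrac12\|\xi^i\|^2\sim i^{-\sigma}.$$
Since $\sigma>1$ is arbitrary, the exponent of $\Delta_i$ in Theorem 3.2(c) cannot be increased for any fixed finite $L$, already in dimension $2L+2$.

## 5. Comments

Without grid error, the asymptotic worst case of the algorithm of Liu and Teo is $K^2/(2T)$. One extra iteration of delay lowers it to $K^2/(6T)$, and keeping every point lowers it to $\pi^2K^2/(8T^3)$. The optimal multiplier in our examples has $L+1$ nonzero entries, so Theorem 3.1(c) cannot be extended by even one entry.

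The worst cases are taken over all dimensions, and the cubic bound is of interest when $T$ is smaller than $n$. In a fixed dimension with $L\ge n$, Theorem 3.2(b) leaves only the grid error. We have not determined the sharp rate in fixed dimension for $(n-2)/2<L<n$.

The algorithm of [8] ends with a local search on the parametrized dual. Suppose that such a search returns a multiplier $\tilde\lambda$ with $\theta(\tilde\lambda)\ge f(x^i)$, and let $\tilde x$ be the corresponding minimizer in (2). Evaluating the Lagrangian at $x^*$ gives $\frac12\|\tilde x-x^*\|^2\le f^*-\theta(\tilde\lambda)\le\Delta_i$. Our upper bounds therefore carry over to its output. We do not claim that this output is the exact solution.
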